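# A SHARP WEAK CONVERGENCE CRITERION FOR A SELF-ADAPTIVE ALGORITHM FOR THE SPLIT VARIATIONAL INCLUSION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the relaxation can be pushed in the self-adaptive algorithm of Xiong, Ma and Zhang for the split variational inclusion problem. Let the relaxation factor be 2, and let the Mann weights $\alpha_n\in(0,1)$ be bounded away from 1. After a minor repair of its step-size rule, the algorithm converges weakly to a solution of every consistent problem if and only if $\liminf_n(\alpha_n+\dots+\alpha_{n+K})>0$ for some $K$. In finite dimensions, the exact condition is $\sum\alpha_n=\infty$. In particular, if $\alpha_n\to0$, however slowly, then the iterates fail to converge weakly for some consistent problem in $\ell^2$. The counterexamples also apply to the original step-size rule.

**Keywords.** Split variational inclusion problem; Projection and contraction method; Self-adaptive step size; Weak convergence; Counterexample.

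## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be bounded and linear, and let $B_1,B_2$ be maximal monotone operators on $H_1,H_2$. The split variational inclusion problem (SVIP) of Moudafi [1] asks for

$$x^*\in H_1\quad\text{with}\quad 0\in B_1x^*\quad\text{and}\quad 0\in B_2(Ax^*).\tag{1.1}$$

We call the problem *consistent* if it has a solution. For $\beta>0$, put $J_\beta^B=(I+\beta B)^{-1}$ and $F=A^*(I-J_\beta^{B_2})A$.

In 2012, Byrne et al. [2] proved weak convergence of

$$x_{n+1}=J_\beta^{B_1}(x_n-\tau Fx_n),\qquad 0<\tau<2/\|A\|^2,$$

for consistent problems. Later methods, such as that of Thong, Dung and Cho [3], add the projection and contraction step of He [4] and of Solodov and Tseng [5]. In 2021, Xiong, Ma and Zhang [6] studied

$$y_n=J_\beta^{B_1}(x_n-\tau_nFx_n),\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)(x_n-\alpha\eta_nd_n).\tag{1.2}$$

Here $x_n-\eta_nd_n$ is the projection of $x_n$ onto a hyperplane through $y_n$, and $\tau_n$ is computed without knowledge of $\|A\|$; see Algorithm 3.1. Their weak convergence theorem assumes

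$$\alpha\in(1,2),\qquad \alpha_n\to0,\qquad \sum\alpha_n=\infty.\tag{1.3}$$

The series condition plays no part in their proof. It is, however, the condition that one would expect to give convergence at the endpoint $\alpha=2$. Indeed, by the theorem of Groetsch [7] and Reich [8], the iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n$ converges weakly if $T$ is nonexpansive with a fixed point and $\sum\alpha_n(1-\alpha_n)=\infty$. Santamaria [9] recently showed that a divergent series is also the exact condition for an extended Douglas–Rachford method whose update need not be averaged. For general methods that project onto separating hyperplanes, Giselsson [10] assumes instead that the relaxation parameters stay away from 0 and 2.

In this paper, we settle the endpoint for (1.2), with the step-size rule repaired as in Remark 3.2. For $\alpha=2$ and $\sup\alpha_n<1$, weak convergence holds for all consistent problems if and only if

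$$\liminf_{n\to\infty}(\alpha_n+\dots+\alpha_{n+K})>0\quad\text{for some integer }K\ge0.\tag{1.4}$$

Thus no weight sequence in (1.3) permits $\alpha=2$ in $\ell^2$, although all of them do in finite dimensions.

The main result is the necessity of (1.4). We prescribe an orbit and obtain the operators by extension, an idea that goes back to Genel and Lindenstrauss [11]; see also the interpolation approach in [12]. The examples of [11], Hundal [13], and Bauschke and Tung [14] rule out strong convergence. Here weak convergence itself fails, and the orbit must also generate its own step sizes.

## 2. Preliminaries

Let $H$ be a real Hilbert space. We regard $\mathbb C$ as the Euclidean plane and write $\Delta v_n=v_{n+1}-v_n$. If $x=y+d+e$, then

$$\|x\|^2-\|x-\lambda d\|^2=2\lambda\langle e,d\rangle+2\lambda\langle y,d\rangle+\lambda(2-\lambda)\|d\|^2.\tag{2.1}$$

**Definition 2.1.** Let $X\subset H$ and $c>0$. A mapping $Q:X\to H$ is *$c$-cocoercive* if $\langle Qx-Qy,x-y\rangle\ge c\|Qx-Qy\|^2$ for $x,y\in X$. It is *firmly nonexpansive* if this holds with $c=1$. A subset of $H\times H$ is *monotone* if $\langle u-v,x-y\rangle\ge0$ for any two of its elements $(x,u),(y,v)$.

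The sum of two $c$-cocoercive mappings is $(c/2)$-cocoercive.

**Lemma 2.2.** [15] *If $B$ is maximal monotone and $\beta>0$, then $J_\beta^B$ and $I-J_\beta^B$ are firmly nonexpansive on $H$. If $u_n\in Bx_n$, $x_n\rightharpoonup x$ and $u_n\to u$, then $u\in Bx$.*

**Lemma 2.3.** [15] *(i) Every monotone subset of $H\times H$ lies in the graph of a maximal monotone operator.*

*(ii) (Kirszbraun–Valentine) A firmly nonexpansive mapping on a subset of $H$ has a firmly nonexpansive extension to $H$.*

*(iii) (Minty) If $Q:H\to H$ is firmly nonexpansive and $\beta>0$, then $Q=I-J_\beta^B$ for some maximal monotone $B$.*

**Lemma 2.4.** (Opial) [15] *Let $\Omega\subset H$ be nonempty. If $\|x_n-z\|$ converges for every $z\in\Omega$ and all weak cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

## 3. Main Results

The following assumptions and notation are in force throughout this section:

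(i) the solution set $\Omega$ of (1.1) is nonempty;

(ii) $\beta,\tau_1>0$, $\mu\in(0,1)$, $\alpha\in(0,2]$, $\alpha_n\in(0,1)$ and $\sup\alpha_n<1$;

(iii) $\lambda_n=\alpha(1-\alpha_n)$, $\lambda_0=\inf_{n\ge1}\lambda_n>0$ and $\delta_n=1-\lambda_n/2$.

Note that $\delta_n=\alpha_n$ when $\alpha=2$.

**Algorithm 3.1.** *Choose $x_1\in H_1$. For $n\ge1$, proceed as follows.*

**Step 1.** *Compute $y_n=J_\beta^{B_1}(x_n-\tau_nFx_n)$.*

**Step 2.** *Compute*

$$e_n=\tau_n(Fx_n-Fy_n),\qquad d_n=x_n-y_n-e_n,\qquad \eta_n=\frac{\langle x_n-y_n,d_n\rangle}{\|d_n\|^2},$$

*with $\eta_n=0$ if $d_n=0$.*

**Step 3.** *Set $x_{n+1}=x_n-\lambda_n\eta_nd_n$ and*

$$\tau_{n+1}=\min\Big\{\tau_n,\ \frac{\mu\|x_n-y_n\|}{\|Fx_n-Fy_n\|}\Big\},\tag{3.1}$$

*with $\tau_{n+1}=\tau_n$ if $Fx_n=Fy_n$.*

**Remark 3.2.** In [6], the step size is left unchanged whenever $d_n=0$. That rule can stall. On $\mathbb R$, take $A=I$, $B_1=0$, $\tau_1=1$, and let $B_2$ be the normal cone operator of $\{0\}$. Then $d_n=0$ and $x_n=x_1$ for all $n$. Rule (3.1) removes this defect. In Theorem 3.7 we have $d_n\ne0$ and $e_n\ne0$ for all $n$, so the two rules agree there.

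The next lemma is the usual Fejér argument, as in [6].

**Lemma 3.3.** *For every $z\in\Omega$, $\|x_n-z\|$ converges. Moreover, $\sum\delta_n\|d_n\|^2<\infty$, and there is a constant $C$ with $\|d_{n+1}\|\le C\|d_n\|+o(1)$ as $n\to\infty$. If $d_{n_k}\to0$ and $x_{n_k}\rightharpoonup\bar x$, then $\bar x\in\Omega$.*

*Proof.* Since $F$ is Lipschitz, $\tau_n$ decreases to a positive limit. Fix $\mu'\in(\mu,1)$. For large $n$, (3.1) gives $\|e_n\|\le\mu'\|x_n-y_n\|$. Hence

$$(1-\mu')\|x_n-y_n\|\le\|d_n\|\le2\|x_n-y_n\|,$$

and $\eta_n\ge(1-\mu')/4$ if $d_n\ne0$. Step 1 is equivalent to

$$u_n:=d_n-\tau_nFy_n\in\beta B_1y_n.\tag{3.2}$$

By monotonicity and Lemma 2.2,

$$\langle d_n,y_n-z\rangle\ge\tau_n\|(I-J_\beta^{B_2})Ay_n\|^2.\tag{3.3}$$

Thus $\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\lambda_n\delta_n\eta_n^2\|d_n\|^2$ for large $n$, which proves the first two assertions. The third follows from $\|\Delta x_n\|\le2\|x_n-y_n\|$ and

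$$\|\Delta y_n\|\le(1+\tau_1\|A\|^2)\|\Delta x_n\|+|\Delta\tau_n|\,\|Fx_n\|.$$

Along the given subsequence, $y_n\rightharpoonup\bar x$, and (3.3) gives $(I-J_\beta^{B_2})Ay_n\to0$. Hence $u_n\to0$ along it, and Lemma 2.2 yields $\bar x\in\Omega$. □

**Theorem 3.4.** *(i) If*

$$\liminf_{n\to\infty}(\delta_n+\dots+\delta_{n+K})>0\quad\text{for some integer }K\ge0,\tag{W}$$

*then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*(ii) Algorithm 3.1 converges to a solution for every consistent problem with $\dim H_1<\infty$ and every $x_1$ if and only if $\sum\delta_n=\infty$.*

*Proof.* (i) There is $c>0$ such that every late block of $K+1$ consecutive indices contains some $k$ with $\delta_k\ge c$. Along these indices, $d_k\to0$. Applying $\|d_{n+1}\|\le C\|d_n\|+o(1)$ at most $K$ times gives $d_n\to0$. Now use Lemmas 3.3 and 2.4.

(ii) If $\sum\delta_n=\infty$, then $\liminf\|d_n\|=0$. By Lemma 3.3, a subsequence of $\{x_n\}$ converges to a solution, and then the whole sequence does. Conversely, take $H_1=\mathbb C$, $A=0$, $B_2=0$ and $\beta B_1x=ix$. Then $\Omega=\{0\}$ and

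$$|x_{n+1}|^2=(1-\lambda_n\delta_n)|x_n|^2,\qquad 1-\lambda_n\delta_n\ge\tfrac12.\tag{3.4}$$

So $x_n\not\to0$ if $\sum\delta_n<\infty$ and $x_1\ne0$. □

We turn to the necessity of (W). The building block is a bump in $L^2(\mathbb R)$ that moves to the right, pushed by $\beta B_1$ and held back by $\tau_nF$. Since $\beta$ is fixed, reducing $\tau_n$ accelerates the bump. It can therefore wait as long as we wish and then reach a prescribed speed, losing little of its norm. During a long run of small $\delta_n$, it lends part of its squared norm to a fixed plane, takes it back, and passes almost all of it to new slow bumps.

Fix $\varepsilon\in(0,1/4]$. Choose a smooth $\Psi$, supported in some $[-R,R]$, such that $\psi=\Psi'$ satisfies

$$\|\psi\|=1,\qquad\|\min\{\psi,0\}\|\le\varepsilon/4$$

in $L^2(\mathbb R)$. For example, let $\psi$ be a multiple of $\varphi(s)-\varphi(s/k)/k$, where $\varphi\ge0$ is a smooth bump and $k$ is large. Put

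$$\chi=\psi''+\|\psi'\|^2\psi,\qquad m=\frac{\mu^2}{1-\mu^2},\qquad\rho_*=\sqrt m\,\|\psi'\|.$$

Then

$$\langle\psi,\Psi\rangle=\langle\psi,\psi'\rangle=\langle\chi,\psi\rangle=\langle\chi,\psi'\rangle=0,\qquad\langle\Psi,\psi'\rangle=-1.\tag{3.5}$$

Take a large $L$, numbers $Z\ge L^2$ and $D\ge0$, a starting index $n_0$, and a value $\tau_{n_0}$. Define

$$w(s)=\sqrt{L^2+s^2},\qquad w_-(s)=w(\min\{s,0\}),\qquad r=w_-^{-6},\qquad\theta=w^{-5},$$

$$\kappa(s)=w(s)^{-3/2}+\frac{L^{-3/2}}{1+\exp((Z-s)/L)},\qquad\bar\tau(s)=\tau_{n_0}+\frac6{w(D)}-\frac6{w_-(s)}.$$

The logarithmic derivatives of $w,r,\theta,\kappa$ are $O(1/L)$. The function $\bar\tau$ is $C^1$, nonincreasing, and constant on $[0,\infty)$. Moreover,

$$r'=-\bar\tau'\theta,\qquad|\bar\tau'|\le6w^{-2}.\tag{3.6}$$

Start from $t_{n_0}=-D$ and $a_{n_0}=1$. Write $r_n=r(t_n)$, $\kappa_n=\kappa(t_n)$, $\gamma_n=r_n\kappa_n$ and $T_n\varphi=\varphi(\cdot-t_n)$. With scalars $\nu_n,\rho_n$ to be determined, set

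$$t_{n+1}=t_n+\lambda_nr_n(1-\rho_nr_n),\qquad a_{n+1}=a_n\frac{1-\lambda_nr_n^2(\nu_n+\delta_n\|\psi'\|^2)}{1+\lambda_n\gamma_n}.$$

We now use the letters of Algorithm 3.1 for explicitly defined functions:

$$x_n=a_nT_n\psi,\qquad d_n=\frac{x_n-x_{n+1}}{\lambda_n},\qquad e_n=x_n-y_n-d_n,$$

$$y_n=\frac{a_nT_n\Psi-(1+\lambda_n\gamma_n)a_{n+1}T_{n+1}\Psi}{\lambda_nr_n}-\delta_na_nr_nT_n(\psi'+\|\psi'\|^2\Psi).$$

Differentiating $y_n$ gives the exact identity

$$d_n=\hat d_n+\delta_na_nr_n^2T_n\chi,\qquad \hat d_n:=r_ny_n'+\gamma_nx_{n+1}.\tag{3.7}$$

The scalars $\nu_n,\rho_n$ are determined by

$$\langle e_n,d_n\rangle=\sigma_n,\qquad\|e_n\|^2-m_n\|d_n\|^2=\tilde\sigma_n,\qquad m_n:=\frac{\mu^2\tau_n^2}{\tau_{n+1}^2-\mu^2\tau_n^2}.\tag{3.8}$$

The data are subject to three conditions:

(C1) $|\sigma_n|,|\tilde\sigma_n|\le\omega_n:=a_n^2r_n^4$.

(C2) All $\tau_n$ lie in $[\tau_1/2,\tau_1]$. If $t_n<L^2$, then $\tau_{n+1}=\bar\tau(t_{n+1})$. Otherwise, $0\le\tau_n-\tau_{n+1}\le L^{-7}$.

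(C3) $\delta_n\le Z^{-2}$ whenever $L^2\le t_n\le Z$.

We call the resulting finite or infinite sequence a *packet*. In the next two lemmas, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $\Psi,\mu,\tau_1,\lambda_0$. The symbol $o(\cdot)$ refers to $L\to\infty$, uniformly in $n$ and in all remaining data. Remainders written inside $T_n(\cdot)$ are supported in $[-R-1,R+1]$.

**Lemma 3.5.** *For large $L$, under (C1) and (C2), system (3.8) has at each step a unique solution in a fixed small disc about $(0,\rho_*)$. The solution depends continuously on the data, and*

$$(\nu_n,\rho_n)=(0,\rho_*)+o(1),\qquad|\Delta\nu_n|+|\Delta\rho_n|=O(r_n).$$

*In particular, $\lambda_0r_n/2\le\Delta t_n\le2r_n$.*

*Proof.* Taylor's formula gives, with remainders in any fixed $C^k$ norm,

$$\begin{aligned}y_n&=a_nT_n\big(\psi+r_n(\nu_n\Psi-\rho_n\psi-\psi')+O(r_n^2)\big),\\ d_n&=a_nr_nT_n\big(\psi'+\kappa_n\psi+O(r_n)\big),\\ e_n&=a_nr_nT_n\big((\rho_n-\kappa_n)\psi-\nu_n\Psi+O(r_n)\big).\end{aligned}\tag{3.9}$$

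The functions $T_n^{-1}d_n/(a_nr_n)$ and $T_n^{-1}e_n/(a_nr_n)$ depend smoothly on $(r_n,\kappa_n,\lambda_n,\nu_n,\rho_n)$. This remains true at $r_n=0$, where they are independent of $\lambda_n$.

Divide the two equations in (3.8) by $a_n^2r_n^2$, and first regard $m_n$ and the right-hand sides as parameters. At $r_n=\kappa_n=0$, $m_n=m$ and zero right-hand sides, (3.5) reduces the system to

$$\nu=0,\qquad\rho^2+\nu^2\|\Psi\|^2=\rho_*^2.$$

Its Jacobian at $(0,\rho_*)$ is invertible. The implicit function theorem gives a locally unique solution that is smooth in the parameters, uniformly for $\lambda_n\in[\lambda_0,2]$. If $t_n<L^2$, then $m_n$ itself depends on $\rho_n$, with Lipschitz constant $O(r_n^2)$. In that case, the contraction principle gives existence, uniqueness and continuity.

By (C2) and (3.6), $\Delta\tau_n=o(r_n)$, so $m_n=m+o(r_n)$. The divided right-hand sides are $O(r_n^2)$. Hence the solution equals $z(\kappa_n)+O(r_n)$ for a fixed smooth function $z$ with $z(0)=(0,\rho_*)$. Since $\kappa_n=o(1)$ and $\Delta\kappa_n=o(r_n)$, the estimates follow. □

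For $f\in C^1(\mathbb R)$, let $S_fz=fz'+f'z/2$. Then $\langle S_fz,z\rangle=0$ for smooth compactly supported $z$. Define

$$Gz=-S_\theta z+w^{-9}z,\qquad p_n=\frac{e_n}{\tau_n}-G(x_n-y_n),\qquad u_n=d_n-\tau_nGy_n.$$

In any Hilbert space, write

$$[p,x]=\langle p,x\rangle-\frac{\tau_1}4\|p\|^2.$$

**Lemma 3.6.** *For large $L$, every packet has the following properties for all its indices $n,k$.*

*(i) $0\le a_n^2-a_{n+1}^2-2\lambda_n\sigma_n\le5\gamma_na_n^2$, and $\sum_{t_n\le Z}\gamma_n\le\varepsilon/20$.*

*(ii) $\langle x_n,y_k\rangle\ge-\varepsilon a_na_k$, $\|y_n\|\le2a_n$, $\tau_1\|p_n\|\le a_n$, and $d_n,e_n\ne0$.*

*(iii) $[p_n,x_n-y]\ge\omega_n$ for $y\in\{0,y_k\}$, and $[p_n-p_k,x_n-x_k]\ge\omega_n+\omega_k$ if $n\ne k$.*

*(iv) $G$ is $(\tau_1/4)$-cocoercive on the set consisting of $0$ and all $x_n,y_n$.*

*(v) The pairs $(y_n,u_n)$, together with $(0,0)$, form a monotone set.*

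*Proof.* The proof has five steps.

**Step 1.** Basic estimates, and proof of (i) and (ii).

The ratios $a_{n+1}/a_n$, $r_{n+1}/r_n$, $\gamma_{n+1}/\gamma_n$ and $\tau_{n+1}/\tau_n$ are $1+o(r_n)$. By (3.9) and Lemma 3.5, with remainders in any fixed $C^k$ norm,

$$\begin{gathered}\Delta x_n,\ \Delta y_n=-\lambda_na_nr_nT_n(\psi'+o(1)),\qquad\Delta\hat d_n=-\lambda_na_nr_n^2T_n(\psi''+o(1)),\\ \Delta d_n,\ \Delta e_n,\ \Delta(x_n-y_n)=a_nr_n^2T_n(O(1)).\end{gathered}\tag{3.10}$$

Near $t_n$, the coefficients of $G$ are $O(\theta(t_n))$, and $\theta(t_n)\le r_n^{5/6}$. Therefore

$$p_n=\frac{a_nr_n}{\tau_n}T_n(\rho_*\psi+o(1)),\qquad\|\Delta p_n\|=O(a_nr_n^2).\tag{3.11}$$

For $\pi_n:=\langle p_n,d_n\rangle=\sigma_n/\tau_n-\langle G(x_n-y_n),d_n\rangle$, the same bounds and (C1) give

$$\pi_n=o(a_n^2r_n^{5/2}),\qquad\Delta\pi_n=o(a_n^2r_n^3).\tag{3.12}$$

If $t_n\notin[L^2,Z]$, then $r_n/\kappa_n=O(L^{-3})$. Otherwise, $\delta_n\le Z^{-2}\le\kappa_n$. In both cases,

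$$\delta_nr_n^2=o(\gamma_n).\tag{3.13}$$

By (3.7) and (3.13), $\langle y_n,d_n\rangle=\gamma_na_n^2(1+o(1))$ and $\delta_n\|d_n\|^2=o(\gamma_na_n^2)$. Thus (2.1) gives the first part of (i). The second follows from

$$\sum_{t_n\le Z}\gamma_n\le C\int_{-\infty}^{Z+1}\kappa(s)\,ds=O(L^{-1/2}).$$

Part (ii) follows from (3.9), (3.11) and $\langle T_n\psi,T_k\psi\rangle\ge-\varepsilon/2$.

**Step 2.** Near and far pairs.

Let $\Gamma(s)=\langle\psi,\psi(\cdot-s)\rangle$. Choose $s_0\in(0,1)$ with $\Gamma''\le-\|\psi'\|^2/2$ on $[-s_0,s_0]$. Since $\psi$ has compact support, $\sup_{|s|\ge s_0}\Gamma(s)<1$. Call $(n,k)$ *near* if $|t_n-t_k|\le s_0$, and *far* otherwise.

If $|t_n-t_k|\le2R+2$, then the values of $a,r,\gamma,\tau$ at indices between $n$ and $k$ agree up to factors $1+o(1)$. If $|t_n-t_k|>2R+2$, then the functions indexed by $n$ and by $k$ have disjoint supports. Consequently, for a far pair and any functions of the form

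$$f=T_n(\psi+o(1)),\qquad g_n=a_nT_n(\psi+o(1)),\qquad g_k=a_kT_k(\psi+o(1)),$$

with remainders in $L^2$, we have

$$\langle f,g_n-g_k\rangle\ge ca_n.\tag{3.14}$$

This also holds with $0$ in place of $g_k$.

**Step 3.** Proof of (iii).

By (3.11) and (3.14), $\langle p_n,x_n\rangle\ge ca_n^2r_n$. For a far pair, the same bound holds for $\langle p_n,x_n-x_k\rangle$ and $\langle p_n,x_n-y_k\rangle$. Since $\|p_n\|^2+\omega_n=O(a_n^2r_n^2)$, these bounds and their counterparts with $n,k$ exchanged prove (iii) for $y=0$ and for far pairs.

Let $(n,k)$ be near, and put $q=|k-n|$ and $U=a_n^2r_n^3$. For $j$ between $n$ and $k$,

$$\langle p_n,\Delta\hat d_j\rangle=-\frac{\lambda_jU}{\tau_n}\big(\rho_*\Gamma''(t_j-t_n)+o(1)\big)\in[cU,CU].$$

Since $\langle\psi,\chi\rangle=0$, we also have $\langle p_n,d_j-\hat d_j\rangle=U\big(o(1)+O(r_n|j-n|)\big)$. Hence

$$cU\le\frac{\langle p_n,d_j\rangle-\pi_n}{j-n}\le CU\qquad(j\ne n).\tag{3.15}$$

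Suppose that $k>n$, and let $\Lambda=\sum_{j=n}^{k-1}\lambda_j\le2q$. We have $x_n-x_k=\sum_{j=n}^{k-1}\lambda_jd_j$. Applying (3.15) at $n$ and at $k$ gives

$$\begin{aligned}\langle p_n,x_n-x_k\rangle&\ge\Lambda\pi_n+cUq(q-1),\\ \langle p_k,x_k-x_n\rangle&\ge-\Lambda\pi_k+cUq(q+1).\end{aligned}\tag{3.16}$$

By (3.12), $\pi_n-\pi_k=o(Uq)$, so $\langle p_n-p_k,x_n-x_k\rangle\ge cUq^2$. By (3.11), $\|p_n-p_k\|^2+\omega_n+\omega_k=o(Uq^2)$. This proves the second inequality in (iii).

For either order of $n,k$, and also for $n=k$, write $x_n-y_k=(x_n-x_k)+d_k+e_k$. Then (3.10), (3.15) and (3.16) yield

$$\begin{aligned}\langle p_n,x_n-y_k\rangle&\ge\langle p_n,e_n\rangle+cUq^2-C(U+|\pi_n|)(q+1)\\&\ge\langle p_n,e_n\rangle-C(U+|\pi_n|)^2/U\\&=(\tau_n+o(1))\|p_n\|^2.\end{aligned}$$

The last line uses (3.11) and (3.12). Since $\tau_n\ge\tau_1/2$ and $\omega_n=o(\|p_n\|^2)$, the first inequality in (iii) follows.

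**Step 4.** Proof of (iv).

Let $z$ be a difference of two elements of the set. Since $G$ is local, disjoint supports reduce the claim to $z=x_n$ or $z=y_n$. We may therefore assume that $z$ is supported within a bounded distance of some $t_n$.

We claim that $\|z'\|\le C\|z\|$. For a single element or a far pair, this follows from (3.14). For a near pair and $j,l$ between $n$ and $k$, (3.10) gives

$$\langle\Delta y_j,\Delta y_l\rangle=\lambda_j\lambda_la_n^2r_n^2\big(-\Gamma''(t_j-t_l)+o(1)\big)\ge ca_n^2r_n^2.\tag{3.17}$$

The same holds for $x$. Thus $z=x_n-x_k$ and $z=y_n-y_k$ satisfy $\|z\|\ge ca_nr_nq$ and $\|z'\|\le Ca_nr_nq$.

For $z=x_n-y_k$, we have $\|z'\|\le Ca_nr_n(q+1)$ and $\|z\|\ge a_nr_n(cq-C)$. Part (iii) also gives $\|z\|\ge\tau_1\|p_n\|/4\ge ca_nr_n$. This proves the claim.

It follows that

$$\langle Gz,z\rangle\ge cw(t_n)^{-9}\|z\|^2,\qquad\|Gz\|^2\le Cw(t_n)^{-10}\|z\|^2.$$

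Since $w\ge L$, this proves (iv).

**Step 5.** Proof of (v).

Put $g=r+\bar\tau\theta$ and $f_n=r_n+\tau_n\theta-g$. By (3.7),

$$u_n=S_gy_n+v_n+\delta_na_nr_n^2T_n\chi,\qquad v_n:=\gamma_nx_{n+1}+S_{f_n}y_n-\tau_nw^{-9}y_n.$$

The fixed skew operator $S_g$ does not affect monotonicity. We claim that, on $t_n+[-R-1,R+1]$,

$$f_n,\ f_n'=o(\gamma_n),\qquad\Delta f_n,\ \Delta f_n'=o(\gamma_nr_n).\tag{3.18}$$

If $t_n<L^2$, then $f_n=f(t_n,\cdot)$ and $f_{n+1}=f(t_{n+1},\cdot)$, where

$$f(t,s)=r(t)-r(s)+(\bar\tau(t)-\bar\tau(s))\theta(s).$$

Here $f(t,t)=0$, and (3.6) gives

$$\partial_tf=\bar\tau'(t)(\theta(s)-\theta(t)),\qquad\partial_sf=(\bar\tau(t)-\bar\tau(s))\theta'(s),\qquad\partial_t\partial_sf=\bar\tau'(t)\theta'(s).$$

All three are $O(w(t_n)^{-8})$ in the relevant range, while $\gamma_n\ge w(t_n)^{-15/2}$. If $t_n\ge L^2$, then $f_n=(\tau_n-\bar\tau(0))\theta$ on the interval, and

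$$\theta(t_n)/\gamma_n\le L^6w(t_n)^{-7/2}\le1/L.$$

This proves (3.18) in both cases. Hence, with remainders in $L^2$,

$$v_n=\gamma_na_nT_n(\psi+o(1)),\qquad\Delta v_n=-\lambda_{n+1}\gamma_na_nr_nT_n(\psi'+o(1)).$$

Now (3.13) and (3.14) give monotonicity for far pairs and against $(0,0)$.

For a near pair, the computation in (3.17) gives

$$\langle v_n-v_k,y_n-y_k\rangle\ge c\gamma_na_n^2r_n^2q^2.$$

By (3.5), $\langle\chi,\psi(\cdot-s)\rangle=O(s^2)$. Together with the bound on $\Delta(x_n-y_n)$, this gives $\langle T_n\chi,y_n-y_k\rangle=O(a_nr_n^2q^2)$, and likewise for $T_k\chi$. By (3.13), the terms containing $\chi$ contribute only $o(\gamma_na_n^2r_n^2q^2)$. This proves (v). □

**Theorem 3.7.** *Suppose that (W) fails. Let $H_1=H_2=\ell^2$ and $A=\sqrt{8/\tau_1}\,I$. There are maximal monotone operators $B_1,B_2$ with $0\in\Omega$, and a starting point $x_1$, for which neither of the sequences $\{x_n\}$, $\{y_n\}$ of Algorithm 3.1 converges weakly. Moreover, $\{x_n\}$ has a weak cluster point outside $\Omega$.*

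*Proof.* We proceed in five steps.

**Step 1.** Choice of the packets and step sizes.

For $j\ge1$, put $\varepsilon_j=4^{-j}$ and choose a corresponding $\Psi_j$. Choose increasing numbers $L_j\ge12$, large enough for Lemmas 3.5 and 3.6, with $6/L_j\le2^{-j-1}\tau_1$. Choose integers

$$M_j\ge C_*L_j^{24}/\varepsilon_j,\tag{3.19}$$

where $C_*$ is sufficiently large. In this proof, $C_*$ and $C$ depend only on $\mu$ and $\tau_1$. Put $Z_j=L_j^2+M_j$, $M_0=0$ and $n_1=1$.

Suppose that $n_j$ and $\tau_{n_j}$ are known. Since (W) fails, there is $N_j\ge n_j+M_{j-1}+2L_j^8/\lambda_0$ such that

$$\delta_n\le Z_j^{-2}\quad\text{for }N_j\le n\le N_j+\lceil2M_jL_j^6/\lambda_0\rceil.\tag{3.20}$$

Run packet $j$ from index $n_j$ to index $N_j$, with $\sigma_n=\tilde\sigma_n=0$ and $\tau_{n+1}=\bar\tau(t_{n+1})$. By Lemma 3.5, $t_{N_j}$ is continuous in $D$. It is at least $L_j^2$ for $D=0$ and negative for large $D$. Choose $D$ so that $t_{N_j}=L_j^2$. Then keep $\tau_n$ constant from $N_j$ to

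$$n_{j+1}:=N_j+2M_j.$$

This defines all step sizes. Their total decrease is at most $\sum6/L_j\le\tau_1/2$. Each decrease caused by packet $j'>j$ is at most $12L_{j'}^{-8}\le L_j^{-7}$. Thus (C2) holds for every packet. Condition (C3) follows from (3.20) and the lower bound on $\Delta t_n$.

**Step 2.** Continuation of packet $j$ beyond $N_j$.

We omit the index $j$. Put $h_n=\frac12\max\{0,1-|n-N-M|/M\}$, and define in $\mathbb C$

$$x_n^\circ=(-i)^nh_n,\qquad d_n^\circ=\frac{x_n^\circ-x_{n+1}^\circ}{\lambda_n},\qquad y_n^\circ=-id_n^\circ,\qquad e_n^\circ=x_n^\circ-y_n^\circ-d_n^\circ.$$

These vanish unless $N\le n<N+2M$. By (3.20), $|d_n^\circ|\le1$ and

$$|e_n^\circ|=\big|h_n-(1-i)(h_n+ih_{n+1})/\lambda_n\big|\le2/M.$$

Let $b_n=\sqrt{(1-\varepsilon)/M}$ for $N+2M\le n<N+3M$, and $b_n=0$ otherwise. Continue the packet with

$$\sigma_n=\frac{b_n^2}{\lambda_n^2}-\langle e_n^\circ,d_n^\circ\rangle,\qquad\tilde\sigma_n=-|e_n^\circ|^2-(1-m_n)\frac{b_n^2}{\lambda_n^2}.\tag{3.21}$$

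These numbers have modulus at most $C/M$ and vanish outside $[N,N+3M)$.

We verify (C1) by induction. Put $E_n=a_n^2+|x_n^\circ|^2+\sum_{k<n}b_k^2$. At each step already defined, (2.1) gives

$$E_n-E_{n+1}=(a_n^2-a_{n+1}^2-2\lambda_n\sigma_n)+2\lambda_n\delta_n|d_n^\circ|^2+\frac{2\delta_n}{\lambda_n}b_n^2.$$

By Lemma 3.6(i), $E_n$ is nonincreasing from its initial value 1. Hence $a_n\le1$.

For $n\le N+3M$, we have $t_n\le Z$. Lemma 3.6(i) and (3.20) then give

$$E_n\ge1-\varepsilon/4-C/M\ge1-\varepsilon/2.\tag{3.22}$$

Since $|x_n^\circ|^2+\sum_{k<n}b_k^2\le1-\varepsilon$, we obtain

$$\omega_n\ge\varepsilon L^{-24}/2\qquad(N\le n<N+3M).\tag{3.23}$$

By (3.19), (C1) holds for the next step. Thus the packet is defined for all $n\ge n_j$.

**Step 3.** Assembly of the orbit.

Superscripts now indicate the packet. Let $I_1=\{0\}$ and $I_j=\{n_j,\dots,n_j+M_{j-1}-1\}$ for $j\ge2$. The space

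$$H=\mathbb C\oplus\bigoplus_{j\ge1}\ \bigoplus_{l\in I_j}\big(L^2(\mathbb R)\oplus\mathbb R\big)$$

is isometric to $\ell^2$. Component $l\in I_j$ will carry a copy of packet $j$, created at step $l$ and scaled by a number $c_l>0$. Put

$$\xi_l=c_l(x_{l+1}^j,\sqrt{\varepsilon_j}),\qquad W_j=\Big(\sum_{l\in I_j}c_l^2\Big)^{1/2}.$$

Take $c_0=1$, and determine $c_l$ for $l\in I_{j+1}$ by $\|\xi_l\|=W_jb_l^j$. For such $l$ we have $l+1\le N_{j+1}$, so (3.22) gives $1\le\|\xi_l\|^2/c_l^2\le1+\varepsilon_{j+1}$. Therefore

$$1-\varepsilon_j-\varepsilon_{j+1}\le W_{j+1}^2/W_j^2\le1.$$

As $\sum(\varepsilon_j+\varepsilon_{j+1})=5/12$, we have $1/2\le W_j\le1$ for all $j$.

Define $x_n,y_n,d_n,e_n,p_n,u_n\in H$ by their components. In component $l\in I_j$:

- For $n<l$, all six vectors vanish.
- For $n=l$, take $x_n=y_n=0$, $d_n=u_n=-\xi_l/\lambda_l$, $e_n=\xi_l/\lambda_l$ and $p_n=e_n/\tau_n$.
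- For $n>l$, take $x_n=c_l(x_n^j,\sqrt{\varepsilon_j})$ and $y_n=c_l(y_n^j,\sqrt{\varepsilon_j})$. Take $d_n=c_l(d_n^j,0)$, and define $e_n,p_n,u_n$ in the same way.

In the component $\mathbb C$, take $x_n=\sum_jW_jx_n^{\circ,j}$, and define $y_n,d_n,e_n$ likewise. There, put $u_n=d_n=iy_n$ and $p_n=e_n/\tau_n$.

For each $n$, only finitely many components are nonzero. We have $d_n,e_n\ne0$, and (3.8) and (3.21) give

$$x_n-y_n=d_n+e_n,\qquad x_{n+1}=x_n-\lambda_nd_n,\qquad\langle e_n,d_n\rangle=0,\tag{3.24}$$

$$\|e_n\|^2-m_n\|d_n\|^2=-m_n\sum_jW_j^2|d_n^{\circ,j}|^2.\tag{3.25}$$

The right-hand side of (3.25) can be nonzero only if $N_j\le n<n_{j+1}$ for some $j$. In that case $\tau_{n+1}=\tau_n$.

**Step 4.** Construction of the operators.

In component $l\in I_j$, the pairs $(y_n,u_n)$ and $(0,0)$ form a monotone set. By Lemma 3.6(v), only the comparison of step $l$ with a step $k>l$ needs checking. By Lemma 3.6(ii) and (v), in that component,

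$$\langle u_k+\xi_l/\lambda_l,y_k\rangle\ge\frac{c_l^2}{\lambda_l}\big(\langle x_{l+1}^j,y_k^j\rangle+\varepsilon_j\big)\ge0.$$

Apply Lemma 2.3(i) on the orthogonal complement of $\mathbb C$, and take the product with multiplication by $i$ on $\mathbb C$. We obtain a maximal monotone operator $\beta B_1$ with

$$u_n\in\beta B_1y_n,\qquad0\in B_10.$$

Every zero of $B_1$ has $\mathbb C$-component $0$.

Next, we claim that in $H$, for all $n,k$,

$$[p_n,x_n]\ge0,\qquad[p_n,x_n-y_k]\ge0,\qquad[p_n-p_k,x_n-x_k]\ge0.\tag{3.26}$$

These expressions are additive over components. In each component, the first two are at least $\vartheta_n$, and for $n\ne k$ the third is at least $\vartheta_n+\vartheta_k$, with the following choices of $\vartheta_n$.

In $\mathbb C$, take $\vartheta_n=-C\sum_j|e_n^{\circ,j}|$. This works because all vectors there are uniformly bounded. In component $l\in I_j$, take

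$$\vartheta_n=0\quad(n<l),\qquad\vartheta_l=-C\|\xi_l\|^2,\qquad\vartheta_n=c_l^2\omega_n^j\quad(n>l).$$

Indeed, if $p_l$ were zero, Lemma 3.6(iii) would give the bounds with $\vartheta_l=0$. All $x_k,y_k,p_k$ in this component have norm at most $C\|\xi_l\|$, so the terms containing $p_l$ have modulus at most $C\|\xi_l\|^2$.

A negative $\vartheta_n$ occurs only if $N_j\le n<N_j+3M_j$ for some $j$, and these intervals are disjoint. For such $n$, all copies of packet $j$ are present. The sum of the $\vartheta_n$ over all components is then at least $W_j^2\omega_n^j-C/M_j$. This is nonnegative by (3.19) and (3.23), which proves (3.26).

Let $X$ consist of $0$ and all $x_n,y_n$. By (3.26), the assignments

$$Px_n=p_n,\qquad Py_n=0,\qquad P0=0$$

give a well-defined $(\tau_1/4)$-cocoercive mapping on $X$. Let $\hat G$ act as $G^j$ on the $L^2$ part of each component $l\in I_j$, and as zero on the remaining coordinates. By Lemma 3.6(iv), $\hat G$ is also $(\tau_1/4)$-cocoercive on $X$.

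Hence $(\tau_1/8)(P+\hat G)$ extends to a firmly nonexpansive mapping $Q$ on $H$. Since $A$ is a positive multiple of $I$, the mapping $AQA^{-1}$ is firmly nonexpansive. Choose $B_2$ with $I-J_\beta^{B_2}=AQA^{-1}$. Then $F=(8/\tau_1)Q$, which equals $P+\hat G$ on $X$. Also $0\in\Omega$.

**Step 5.** Verification of the algorithm and of divergence.

By the definitions of $p_n$ and $u_n$,

$$\tau_n(Fx_n-Fy_n)=e_n,\qquad x_n-\tau_nFx_n=y_n+u_n.$$

Thus $y_n=J_\beta^{B_1}(x_n-\tau_nFx_n)$. By (3.24), $\eta_n=1$, and $x_{n+1}$ is the point prescribed by the algorithm. By (3.24) and (3.25),

$$\frac{\mu\|x_n-y_n\|}{\|Fx_n-Fy_n\|}=\mu\tau_n\sqrt{1+\frac{\|d_n\|^2}{\|e_n\|^2}}\ge\mu\tau_n\sqrt{1+\frac1{m_n}}=\tau_{n+1},$$

with equality whenever $\tau_{n+1}<\tau_n$. Hence (3.1) holds as well, and our sequences are those generated by Algorithm 3.1.

At $n=N_j+2M_j$, the $\mathbb C$-components of $x_n$ and $y_n$ vanish. At $n=N_j+M_j$, their moduli are at least $1/4$ and $1/8$, respectively. So neither sequence converges weakly. By Lemma 3.3, $\{x_n\}$ is bounded. Any weak cluster point of $\{x_{N_j+M_j}\}$ has nonzero $\mathbb C$-component and therefore lies outside $\Omega$. □

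## 4. Applications

### 4.1. The application to the range of the relaxation factor

For the weights considered in [6], the admissible range of $\alpha$ can now be given exactly.

**Theorem 4.1.** *Let $\beta,\tau_1,\alpha>0$ and $\mu\in(0,1)$. Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$.*

*(i) Algorithm 3.1 converges weakly to a solution of every consistent SVIP, from every starting point, if and only if $\alpha<2$.*

*(ii) It does so for every consistent SVIP with $\dim H_1<\infty$ if and only if $\alpha\le2$.*

*Proof.* If $\alpha<2$, then (W) holds. If $\alpha=2$, then (W) fails and $\sum\delta_n=\infty$. In these cases, apply Theorems 3.4 and 3.7. If $\alpha>2$, then (3.4) remains valid and its factor tends to a number greater than 1, so the orbit is unbounded for $x_1\ne0$. □

Even a set of indices of density zero can destroy convergence at $\alpha=2$. For example, let $\alpha_n=1/n$ when $2^k\le n\le2^k+k$ for some $k\ge1$, and let $\alpha_n=1/2$ otherwise. Then (W) fails, and Theorem 3.7 applies.

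### 4.2. The application to split minimization and split feasibility

Let $f$ on $H_1$ and $g$ on $H_2$ be proper, convex and lower semicontinuous. The split minimization problem asks for a minimizer $x^*$ of $f$ such that $Ax^*$ minimizes $g$. Indicator functions of nonempty closed convex sets give the split feasibility problem. Taking $B_1=\partial f$ and $B_2=\partial g$ in Theorem 3.4 gives the following endpoint result.

**Theorem 4.2.** *Suppose that the split minimization problem has a solution. Let $\beta,\tau_1>0$, $\mu\in(0,1)$, $\alpha=2$, $\alpha_n\in(0,1)$ and $\sup\alpha_n<1$. If (1.4) holds, or if $\dim H_1<\infty$ and $\sum\alpha_n=\infty$, then Algorithm 3.1 converges weakly to a solution.*

The operator $B_1$ in Theorem 3.7 is not a subdifferential, and the example has $\tau_1\|A\|^2=8$. We do not claim that (1.4) is necessary for split minimization, or when $\tau_1$ is chosen small using knowledge of $\|A\|$.

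## References

[1] A. Moudafi, Split monotone variational inclusions, J. Optim. Theory Appl. 150 (2011), 275-283.

[2] C. Byrne, Y. Censor, A. Gibali, S. Reich, The split common null point problem, J. Nonlinear Convex Anal. 13 (2012), 759-775.

[3] D.V. Thong, V.T. Dung, Y.J. Cho, A new strong convergence for solving split variational inclusion problems, Numer. Algorithms 86 (2021), 565-591.

[4] B.S. He, A class of projection and contraction methods for monotone variational inequalities, Appl. Math. Optim. 35 (1997), 69-76.

[5] M.V. Solodov, P. Tseng, Modified projection-type methods for monotone variational inequalities, SIAM J. Control Optim. 34 (1996), 1814-1830.

[6] J.F. Xiong, Z.L. Ma, L.S. Zhang, Convergence theorems for the split variational inclusion problem in Hilbert spaces, J. Nonlinear Funct. Anal. 2021 (2021), Article ID 40.

[7] C.W. Groetsch, A note on segmenting Mann iterates, J. Math. Anal. Appl. 40 (1972), 369-372.

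[8] S. Reich, Weak convergence theorems for nonexpansive mappings in Banach spaces, J. Math. Anal. Appl. 67 (1979), 274-276.

[9] M. Santamaria, Sharp convergence of extended Douglas–Rachford splitting with variable relaxation, arXiv:2611.29137, 2026.

[10] P. Giselsson, Nonlinear forward-backward splitting with projection correction, SIAM J. Optim. 31 (2021), 2199-2226.

[11] A. Genel, J. Lindenstrauss, An example concerning fixed points, Israel J. Math. 22 (1975), 81-86.

[12] E.K. Ryu, A.B. Taylor, C. Bergeling, P. Giselsson, Operator splitting performance estimation: tight contraction factors and optimal parameter selection, SIAM J. Optim. 30 (2020), 2251-2271.

[13] H.S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004), 35-61.

[14] H.H. Bauschke, T.T. Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491, 2026.

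[15] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.
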